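# Safely Using a Proxy Metric Before It Can Be Validated

Claude

*Autonomous unpublished manuscript*

**Abstract.** Experimenters turn to proxy metrics when their north star is statistically insensitive, yet that same north star supplies the only evidence that a proxy is any good. Call a launch rule ε-safe if it earns at least $1-\varepsilon$ times the return of the north star-only rule under every mean-zero distribution of treatment effects. In this paper, I determine up to constant factors how many past experiments a safe rule needs in order to multiply that return by $K$. With Gaussian effects, a proxy of quality $\rho$, and a north star with small signal-to-noise ratio $\sigma$, the answer is
$$\frac{1}{\sigma^2\rho^2}\log\left(1+\frac{K^2\sigma^2}{\rho^2}\cdot\frac{\log^{3/2}(1/\varepsilon)}{\varepsilon}\right).$$
The formula holds from $K=2$ up to any fixed fraction of the largest possible multiple. It stays bounded as $\sigma\to0$. A proxy can therefore safely double returns even when past experiments say almost nothing about the sign of its correlation with the north star.

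## 1 Introduction

Many A/B tests report both a north star, which the firm cares about but measures poorly, and a proxy, which it measures well. Chou [1] shows how to blend the two when treatment effects are Gaussian. With the optimal weights, the blend earns more than either metric alone.

The weights have to be learned from past experiments, and this is circular. The less sensitive the north star, the more the blend leans on the proxy, and the less evidence there is that it should. Three questions follow:

1. Can an experimenter use the proxy while guaranteeing nearly all of the return of the north star, however the two metrics are related?
2. How many past experiments does it take for such a rule to pay off?
3. Does this number diverge as the north star becomes insensitive?

In this paper, I answer these questions with matching upper and lower bounds (Theorem 1). The guarantee is attainable, although Chou's closed-form blend does not provide it. Capturing most of the value of the proxy under the guarantee takes on the order of $\log(1/\varepsilon)/(\sigma\rho)^2$ past experiments. Doubling the return of the north star takes at most on the order of $\log^{3/2}(1/\varepsilon)/(\rho^4\varepsilon)$, no matter how small $\sigma$ is.

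The rule behind the last result keeps the usual test on the north star and lets the proxy move its significance level. Moving the level by $w$ costs a fraction of order $w^2$ of the return, while the gain is of order $w$. The difficulty is to move it in a direction that is right on average for every distribution of effects.

## 2 Related Literature

This paper belongs to the literature on learning proxy metrics from past experiments [1–4], and it uses the return-aware framework of [5]. That literature studies how to estimate, rank, and weight proxies. I ask what can be guaranteed relative to not using them.

The closest guarantees concern compound selection. Chen et al. [6] tune covariate-dependent launch thresholds without a model for the effects. With $J$ experiments, their regret is $J^{-1/2}$ up to logarithms, or smaller under further assumptions. Koch et al. [7] obtain minimax regret rates for weak, smooth signals, and Ishihara and Kurisu [8] compare the maximum regret of shrinkage and empirical success rules. Such bounds are additive. The north star-only return is of order $\sigma^2$, so they secure no fixed share of it as $\sigma\to0$. Safe policy improvement [9] instead bounds the probability of adopting a worse rule. Multiplicative constraints like mine appear in conservative bandits [10], and optimizing at one prior subject to a global guarantee goes back to Hodges and Lehmann [11]. To my knowledge, neither bound in Theorem 1 was known.

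Several ingredients are borrowed. Covariate-dependent significance levels come from weighted hypothesis testing [12]. The band-limited score in Lemma 1 adapts those of [6, 13, 14], and its variance is also the source of the exponent $3/2$ in the empirical Bayes testing rates of Liang [13] and Pensky [14]. The update in Lemma 2 is an absolutely expedient learning rule [15]. The observation that a pooled predictor can beat a unit's own noisy measurement, however weak the signal, is implicit in accuracy formulas for genomic prediction [16].

## 3 Methodology

### 3.1 Framework and Notation

As in [1], experiments are independent and identically distributed. Each has true effects $(P,Y)$ on a proxy and on the north star. Its estimates are $(\widehat P,\widehat Y)\sim\mathcal N((P,Y),2\Omega/n)$, where $\Omega$ is known and positive-definite. The proxy is a single metric or a fixed index of several.

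Let $\theta$ and $x$ be $Y$ and $\widehat Y$ divided by the standard error of $\widehat Y$. To remove the shared sampling error from the proxy, set
$$Q=P-\frac{\Omega_{PY}}{\Omega_{YY}}Y,\qquad W=\widehat P-\frac{\Omega_{PY}}{\Omega_{YY}}\widehat Y .$$
This change of variables is invertible. It gives $x=\theta+\xi$ and $W=Q+\zeta$, where $\xi$ is standard normal, $\zeta$ is centered normal, and $\xi$, $\zeta$, and $(\theta,Q)$ are independent.

A *program* is any distribution of $(\theta,Q)$ with $\mathbb E\theta=0$. The experimenter observes a history $H=(x_j,W_j)_{j=1}^J$ and a new experiment $(x_0,W_0)$ from the same program. A *rule* is a launch probability $\delta(H,x_0,W_0)$, and its return is $R=\mathbb E[\theta_0\delta]$.

Let $\phi$ and $\Phi$ be the standard normal pdf and cdf. Fix a critical value $z\ge0$ and put $\alpha=\Phi(-z)$. The north star-only rule launches if $x_0>z$. Its return satisfies
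$$R_0=\mathbb E\big[\theta\{\Phi(\theta-z)-\Phi(-z)\}\big]\ge\phi(z+1)\,\kappa,\qquad \kappa:=\mathbb E[\theta^2\wedge1].\tag{1}$$
A rule is **ε-safe** if $R\ge(1-\varepsilon)R_0$ in every program.

I measure gains in the model of [1]. A *Gaussian program* has $(\theta,Q)$ centered and jointly normal, with a sensitive proxy in the sense that $r:=\operatorname{Var}Q/\operatorname{Var}W\ge1/2$. Write
$$\sigma=\operatorname{sd}(\theta)>0,\qquad\rho=\operatorname{Corr}(\theta,W),\qquad S=\sigma\rho\sqrt J,\qquad \ell=\log(1/\varepsilon).$$
For diagonal $\Omega$, $\rho$ is the proxy quality of [2]. I take $\rho>0$, although the rules below are not told its sign.

In a Gaussian program with $\sigma\le\rho$, we have $R_0\asymp\sigma^2$. The posterior mean $\mathbb E[\theta\mid x,W]$ has variance between $\sigma^2\rho^2$ and $\sigma^2\rho^2+\sigma^4$. The largest return of any rule, and hence an upper bound for any blend, is therefore
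$$R^*=\phi(0)\,\sigma\rho+O(\sigma^2).\tag{2}$$
The largest possible multiple is $K^*:=R^*/R_0\asymp\rho/\sigma$.

Fix $\beta\in(0,1)$. Positive constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $z$ and $\beta$ and may change from line to line. Throughout, $\varepsilon$ and (in Gaussian programs) $\sigma/\rho$ are below a sufficiently small such constant.

### 3.2 The Number of Past Experiments Needed

Knowing the covariance of effects does not make the blend safe.

**Proposition 1.** *Let $\Sigma_X=\operatorname{Var}(P,Y)$ and $\Gamma=\operatorname{Cov}((P,Y),Y)$. The blended rule of [1], with weights $\tilde A\propto(\Sigma_X+(1+z^2)2\Omega/n)^{-1}\Gamma$, has $R/R_0$ unbounded below across programs in which both weights are positive.*

*Proof.* Take $2\Omega/n=I$ and $a=z+1$. Let $(P,Y)$ equal $\pm(a,-\sigma)$ with probability $1/3$ each and $\pm(4a,\sigma)$ with probability $1/6$ each. The weights are proportional to
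$$\big(\tfrac23(1+z^2)a\sigma,\ (\tfrac{50}9a^2+1+z^2)\sigma^2\big),$$
so they are positive and tend to $(1,0)$ as $\sigma\to0$. Hence $\lim R/\sigma\le\frac16-\frac13\{\Phi(1)-\Phi(-1)\}<0$, while $0<R_0=O(\sigma^2)$. ∎

Some sacrifice is unavoidable, since inequality (8) in the Appendix shows that a 0-safe rule equals the north star-only rule almost everywhere. The main result describes what a small sacrifice buys.

**Theorem 1.** *Fix a Gaussian program and $2\le K\le\beta K^*$. Let $J^*$ be the smallest $J\ge1$ for which some ε-safe rule has $R\ge KR_0$ in that program. Then*
$$J^*\asymp\frac{\log(1+\Lambda)}{\sigma^2\rho^2},\qquad\Lambda:=\frac{K^2\sigma^2}{\rho^2}\cdot\frac{\ell^{3/2}}{\varepsilon}.$$
*The lower bound holds even for rules tailored to the program. The upper bound is attained by one of two rules, neither of which uses $\sigma$, $\rho$, or $K$.*

The proof is completed in Section 3.5.

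### 3.3 Estimation From Past Experiments

Let $h(W)=\operatorname{sign}W$. A test at level $\alpha+u$ launches with probability $\pi(\theta,u)=\Phi(\theta+a)$, where $a=\Phi^{-1}(\alpha+u)$. We have $\partial_u\pi=e^{-a\theta-\theta^2/2}$ and $\partial_u^2\pi=-\theta e^{-a\theta-\theta^2/2}/\phi(a)$. So, uniformly in $\theta$ and $|u|\le\alpha/2$,
$$\theta\pi(\theta,u)=\theta\pi(\theta,0)+u\,q(\theta)+O\big(u^2(\theta^2\wedge1)\big),\qquad q(\theta):=\theta\,\frac{\phi(\theta-z)}{\phi(z)}.\tag{3}$$
Whether the proxy helps at the margin therefore depends on the sign of
$$L:=\mathbb E[h(W)q(\theta)].$$
The first lemma estimates $L$ with a bias that is small relative to $R_0$.

**Lemma 1 (score).** *For every $\lambda\ge1$ there is a function $\psi_\lambda$ such that, for all $\theta$,*
$$|\psi_\lambda|\le C\lambda^2,\qquad\mathbb E\psi_\lambda(\theta+\xi)^2\le C\lambda^3,\qquad|\mathbb E\psi_\lambda(\theta+\xi)-q(\theta)|\le Ce^{-\lambda^2/4}(\theta^2\wedge1).$$

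*Proof.* Consider the real function
$$\tilde\psi(x)=\frac1{2\pi\phi(z)}\int_{-\lambda}^\lambda(z-i\omega)e^{i\omega(x-z)}\,d\omega .$$
It is bounded by $C\lambda^2$, and $\int\tilde\psi^2\le C\lambda^3$ by Plancherel. Taking expectations at $x=\theta+\xi$ replaces $x$ by $\theta$ and multiplies the integrand by $e^{-\omega^2/2}$. The resulting integral over all of $\mathbb R$ would equal $q(\theta)$. Thus the remainder $t(\theta)=q(\theta)-\mathbb E\tilde\psi(\theta+\xi)$ and its first two derivatives are bounded by $Ce^{-\lambda^2/4}$.

Set $\psi_\lambda(x)=\tilde\psi(x)+t(0)+t'(0)\sqrt e\sin x$. Its bias is $t(0)+t'(0)\sin\theta-t(\theta)$. This vanishes at zero together with its derivative, and both it and its second derivative are $O(e^{-\lambda^2/4})$. ∎

The second lemma turns scores into a bounded vote that drifts in the right direction, however weak the evidence.

**Lemma 2 (vote).** *Let $A_1,\dots,A_k$ be i.i.d. with mean $\mu$. Let $T_0\in(-1,1)$ and $a=(1-T_0^2)^2/80$. Suppose $\gamma>0$ satisfies $\gamma|A_t|\le1/4$ and $k\gamma^2\mathbb EA_t^2\le a$. Define*
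$$T_t=T_{t-1}+\gamma(1-T_{t-1}^2)A_t .$$
*Then $|T_k|<1$ and*
$$\mu\,\mathbb E[T_k-T_0]\ge a|\mu|\min(1,\gamma k|\mu|).$$
*Moreover, $\log\frac{1+T_t}{1-T_t}$ has increments $2\gamma A_t+O(\gamma^2A_t^2)$.*

*Proof.* The identity $1\pm T_t=(1\pm T_{t-1})\{1\pm\gamma(1\mp T_{t-1})A_t\}$ gives the first and last claims. Next,
$$\mathbb E[T_t-T_0]=\gamma\mu\sum_{s<t}\mathbb E(1-T_s^2).$$
This has the sign of $\mu$, and its absolute value is nondecreasing in $t$. If $|\mathbb E[T_k-T_0]|\ge a$, we are done. Otherwise, summing the expected increments of $(T_t-T_0)^2$ gives
$$\mathbb E(T_t-T_0)^2\le4|\mathbb E[T_t-T_0]|+a\le5a\qquad(t\le k).$$
Then $\mathbb E(1-T_t^2)\ge1-T_0^2-2\sqrt{5a}\ge a$, so $|\mathbb E[T_k-T_0]|\ge a\gamma k|\mu|$. ∎

The third lemma decides how much to stake on the vote. From now on $k=\lfloor J/2\rfloor\ge1$.

**Lemma 3 (gate).** *For every constant $b\ge1$, there is a statistic $Z\ge0$ of the first $k$ experiments such that, for $t\ge0$:*

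1. *In any program with $|L|\le b\kappa+k^{-1/2}$, we have $\Pr(Z>1+t)\le2e^{-t^2/2}$.*
2. *In a Gaussian program, $L\ge\sigma\rho/2$ and $\Pr(Z<cS-t)\le e^{-t^2/2}$.*

*Proof.* Choose $C_0$ with $|q(\theta)-\sin\theta|\le C_0(\theta^2\wedge1)$. Given $\theta$, the bounded function $N(x)=1-\int_0^1e^{\omega^2/2}\cos(\omega x)\,d\omega$ has mean $1-\sin(\theta)/\theta$. This lies between $(\theta^2\wedge1)/7$ and $2(\theta^2\wedge1)$. Hence
$$V_j^\pm=\pm\sqrt e\,h(W_j)\sin x_j-7(b+C_0)N(x_j)$$
has mean in $[\pm L-C\kappa,\ \pm L-b\kappa]$, and $|V_j^\pm|\le C_1$ for a constant $C_1\ge1$. Put $Z^\pm=\sum_{j\le k}V_j^\pm/(C_1\sqrt k)$ and $Z=\max(0,Z^+,Z^-)$.

In the first case, $\mathbb EZ^\pm\le1$. In the second, $|q(\theta)-\theta|\le C\theta^2$ gives $L=\sqrt{2/\pi}\,\sigma\rho+O(\sigma^2)$. Since $\kappa\le\sigma^2$, also $\mathbb EZ^+\ge cS$. Hoeffding's inequality finishes both cases. ∎

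### 3.4 Choosing a Safe Launch Rule

The **level rule** uses two small constants, $c_1$ and $\bar w\le\alpha/2$:

1. Compute $Z$ from the first $k$ experiments with $b=1$. Set the stake $w=\bar w\min(1,\sqrt\varepsilon\,e^{Z^2/16})$ and the bandwidth $\lambda=2\sqrt{\log(1/w)}$.
2. Run the vote on the next $k$ experiments, with $T_0=0$, scores $h(W_j)\psi_\lambda(x_j)$, and $\gamma=c_1\lambda^{-3/2}\max(k,\lambda)^{-1/2}$.
3. Launch if the north star is significant at level $\alpha+wT_kh(W_0)$.

By Lemma 1, $c_1$ can be chosen, independently of $\bar w$, so that Lemma 2 applies.

**Proposition 2.** *For small enough $\bar w$, the level rule is ε-safe for every $J\ge2$. In a Gaussian program with $J\ge\ell$,*
$$\frac R{R_0}\ge c\min\left\{\frac\rho\sigma,\ \frac{\rho^2\sqrt{\varepsilon J}}{\ell^{3/4}}\,e^{cS^2}\right\}.\tag{4}$$

*Proof.* Condition on the first $k$ experiments. By (3), the expected gain over the north star-only rule is at least $wL\,\mathbb ET_k-Cw^2\kappa$. By Lemma 1, the scores have mean $\mu=L+O(w\kappa)$. Apply Lemma 2, and note that $y\mapsto|y|\min(1,\gamma k|y|)$ is 2-Lipschitz. This gives
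$$\operatorname{gain}(w)\ge c\,w|L|\min(1,\gamma k|L|)-Cw^2\kappa,\tag{5}$$
with constants that do not depend on $\bar w$.

*Safety.* Suppose first that $|L|\le\kappa+k^{-1/2}$. Lemma 3 gives $\mathbb Ew^2\le\bar w^2\varepsilon\,\mathbb Ee^{Z^2/8}\le C\bar w^2\varepsilon$. By (1) and (5), the expected loss is at most $\varepsilon R_0$ for small $\bar w$.

Suppose instead that $|L|>\kappa+k^{-1/2}$. Since $\gamma k\ge c_1\lambda^{-2}\sqrt k$, (5) gives
$$\operatorname{gain}(w)\ge w\kappa\left(\frac c{\log(1/w)}-Cw\right).$$
For small $\bar w$, this is nonnegative for all $w\le\bar w$.

*Returns.* Fix $\bar w$ so that, in addition, the last term of (5) is at most $R_0$. Then $R$ is at least the expectation of the first term. We always have $\lambda\le C\sqrt\ell\le k$, so Lemma 3 gives
$$R\ge c\,\sigma\rho\min(1,S)\,\mathbb E[w\lambda^{-3/2}].$$
With probability at least $1/2$, $Z\ge\max(0,cS-2)$, and then $w\ge c\min(1,\sqrt\varepsilon\,e^{cS^2})$. If this minimum equals one, $\lambda\le C$. Otherwise use $\lambda\le C\sqrt\ell$. Therefore
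$$R\ge c\,\sigma\rho\min(1,S)\min\big(1,\sqrt\varepsilon\,\ell^{-3/4}e^{cS^2}\big).$$
Treating $S\le1$ and $S>1$ separately and decreasing $c$, the right side is at least $c\,\sigma\rho\min(1,\sqrt\varepsilon\,\ell^{-3/4}Se^{cS^2})$. Divide by $R_0\asymp\sigma^2$. ∎

The level rule reaches a constant fraction of $R^*$. To reach the fraction $\beta$, the proxy must take over the decision. Choose $M>z$ with $m:=\Pr(|\xi|\le M)>\beta$, and let $p=\Pr(z<\xi\le M)/m$. The **switching rule** is as follows:

1. Compute $Z$ with a large constant $b$. If $Z\le3\sqrt\ell$, use the north star-only rule.
2. Otherwise, run two votes $T^+$ and $T^-$ on the next $k$ experiments. Use $T_0=2p-1$, scores $\sqrt e\,\mathbf 1\{h(W_j)=\pm1\}\sin x_j$, and $\gamma=c_2/\sqrt k$, with $c_2$ small enough for Lemma 2.
3. Launch if $x_0>M$, and do not launch if $x_0<-M$. In between, launch with probability $(1+T_k^\pm)/2$, where $\pm$ is the sign of $W_0$.

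**Proposition 3.** *For large enough $b$, the switching rule is ε-safe. In a Gaussian program with $S^2\ge C\ell$, it has $R\ge\beta R^*$.*

*Proof.* If both votes were frozen at $T_0$, step 3 would agree with the north star-only rule outside $[-M,M]$ and would launch with the same probability at $\theta=0$. Their payoffs at $\theta$ would thus differ by $O(\theta^2\wedge1)$. Also, $\theta\Pr(|\theta+\xi|\le M)=m\sin\theta+O(\theta^2\wedge1)$. The expected gain conditional on switching is therefore
$$\frac m2\sum_\pm\mu_\pm\,\mathbb E[T_k^\pm-T_0]+O(\kappa),\qquad\mu_\pm=\mathbb E[\mathbf 1\{h(W)=\pm1\}\sin\theta].\tag{6}$$
By Lemma 2, each summand is at least $c|\mu_\pm|\min(1,\sqrt k|\mu_\pm|)$. None of these constants depends on $b$.

If $|L|\le b\kappa+k^{-1/2}$, the rule switches with probability at most $2\varepsilon^2$ and loses at most $C\varepsilon^2\kappa\le\varepsilon R_0$. Otherwise, use $|\mu_+-\mu_--L|\le C_0\kappa$. For $b\ge2C_0$, one of $|\mu_\pm|$ exceeds $b\kappa/4+k^{-1/2}/2$. Then (6) is at least $(cb-C)\kappa$, which is nonnegative for large $b$. This proves safety.

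In a Gaussian program, $\mu_\pm=\pm\phi(0)\sigma\rho+O(\sigma^2)$. If $S^2\ge C\ell$, Lemma 3 shows that the rule switches with probability $1-o(1)$, uniformly as $\varepsilon\to0$. By Lemma 2, $\pm\log\frac{1+T_k^\pm}{1-T_k^\pm}$ is within a constant of a sum with mean at least $cS$ and bounded variance. Hence $\mathbb ET_k^\pm=\pm1+o(1)$. Now (6) gives $R\ge(m-o(1))\phi(0)\sigma\rho-C\sigma^2$. By (2) and $m>\beta$, this exceeds $\beta R^*$ when $\varepsilon$ and $\sigma/\rho$ are small. ∎

### 3.5 Limits on Every Safe Rule

The following converse is proved in the Appendix.

**Proposition 4.** *For every $J\ge1$, every ε-safe rule, and every Gaussian program,*
$$\frac R{R_0}\le1+C\left(\varepsilon^{1/4}+\frac{\rho^2\sqrt{\varepsilon J}}{\ell^{3/4}}\right)e^{CS^2}.\tag{7}$$

*Proof of Theorem 1.* Suppose an ε-safe rule has $R/R_0\ge K\ge2$. Then one of the two terms added to 1 in (7) is at least $K/4$.

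- If it is the first, then $S^2\ge c\ell$. Since $K\le C\rho/\sigma$, we also have $\log(1+\Lambda)\le C\ell$.
- If it is the second, then $\Lambda\le CS^2e^{CS^2}$, so $1+\Lambda\le e^{CS^2}$ for a larger $C$.

Either way, $S^2\ge c\log(1+\Lambda)$, which is the lower bound.

For the upper bound, take $J=\lceil C_2(\sigma\rho)^{-2}\log(1+\Lambda)\rceil$ with $C_2$ large. By concavity,
$$(\sigma\rho)^{-2}\log(1+\Lambda)\ge\sigma^{-2}\log(1+\sigma^2/\varepsilon)\ge\ell,$$
so $J\ge\ell$ and rounding is harmless. Let $c$ be the constant in (4). Bernoulli's inequality gives
$$S^2e^{2cS^2}\ge\frac{e^{2cS^2}-1}{2c}\ge C_2\Lambda .$$
The level rule therefore has $R/R_0\ge\min(c\rho/\sigma,\ c\sqrt{C_2}\,K)$, which suffices if $K\le c\rho/\sigma$. If $K>c\rho/\sigma$, then $\Lambda\ge1/\varepsilon$, so $S^2\ge C_2\ell$ and Proposition 3 applies. ∎

### 3.6 Implications for Experimentation Programs

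**A proxy can pay off before it can be validated.** When $\Lambda\le1$, Theorem 1 reads
$$J^*\asymp\frac{K^2\log^{3/2}(1/\varepsilon)}{\rho^4\,\varepsilon},$$
which does not involve $\sigma$. Now compare the program with its mirror image, in which $\theta$ is replaced by $-\theta$. Their histories have Kullback–Leibler divergence at most $2S^2$, so their total variation distance is at most $S$ by Pinsker's inequality. At $J=J^*$, this tends to zero with $\sigma$. The two programs become indistinguishable, yet with $O(J^*)$ experiments the level rule multiplies the return by $K$ in both.

Intuitively, both sources of evidence weaken together. The new north star estimate is shifted by about $\sigma$ standard errors, and the pooled evidence about the proxy by about $\sigma\rho\sqrt J$. Only their ratio matters for the multiple. The absolute returns in this regime are, of course, small.

**At full scale, safety costs a logarithm.** Earning $\beta R^*$ safely takes $J^*\asymp\log(1/\varepsilon)/(\sigma\rho)^2$ experiments. This is $\log(1/\varepsilon)$ times the number at which the sign of $\rho$ becomes detectable.

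**False positives stay controlled.** In the simulations of [1], both the proxy-only and blended rules exceed the nominal false positive rate. The level rule launches a treatment with $Y\le0$ with probability at most $3\alpha/2$, whatever its effect on the proxy.

## 4 Conclusion

I study launch rules that use a proxy while guaranteeing nearly all of the return of the north star. The number of past experiments they need is determined up to constants in the target multiple, the safety margin, the proxy quality, and the sensitivity of the north star. For a fixed multiple, it remains bounded as that sensitivity vanishes.

Three limitations suggest further work. First, the constants are not optimized and I have not evaluated the rules on data, so the results give scaling laws rather than numerical recommendations. Second, I treat a single proxy or a fixed index. Third, safety holds in expectation and relies on past and new experiments coming from the same program.

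## Appendix: Proof of Proposition 4

The idea is to construct programs whose histories resemble the Gaussian one, but in which the proxy is worthless at the launch threshold. A safe rule can barely respond to those histories.

Fix an ε-safe rule and a Gaussian program, and rescale the proxy so that $\operatorname{Var}W=1$. The *null program* has $\theta=0$ and $Q\sim\mathcal N(0,r)$. Under it, $x$ and $W$ are independent standard normals. Write $\mathbb E_0$ and $\|\cdot\|_p$ for null expectations and norms, with $\|\cdot\|=\|\cdot\|_2$.

### A. Safe Rules Rarely Overrule the North Star

Let $\Delta=\delta-\mathbf 1\{x_0>z\}$ and $y=x_0-z$. Define two functions of $(H,W_0)$:
$$B=\int(|y|\wedge1)e^{-|y|}\,|\Delta|\,dx_0\le2,\qquad D=\int\phi(x_0)\,\Delta\,dx_0 .$$

For $d>z$, let $\theta$ be independent of $Q\sim\mathcal N(0,r)$. Let it equal $z\pm d$ with probability $p/(d\pm z)$, and zero otherwise. This is a program with $R_0\le p$. Because $y\Delta\le0$,
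$$R-R_0=-p\,\mathbb E\int|\phi(y-d)-\phi(y+d)|\,|\Delta|\,dx_0 .$$
As $p\to0$, the law of $H$ converges to its null law in total variation. Safety thus gives
$$\mathbb E_0\int|\phi(y-d)-\phi(y+d)|\,|\Delta|\,dx_0\le\varepsilon .$$
For $d\ge1$, the kernel is at least $\phi(|y|-d)(|y|\wedge1)/2$. Integrate against $e^{-d}$ over $d>z+1$, keeping only $d-|y|\in[z+1,z+2]$. This yields
$$\mathbb E_0B\le C\varepsilon.\tag{8}$$
Splitting the integral at $|y|=\sqrt{B/2}$ shows that $\int\phi|\Delta|\,dx_0\le C\sqrt B$. Hence
$$\|D\|\le C\varepsilon^{1/2},\qquad\|\Delta\|\le C\varepsilon^{1/4},\qquad\|B\|_{4/3}\le C\varepsilon^{3/4}.\tag{9}$$

For a complex, square-integrable $f(x,W)$ with $\mathbb E_0f=0$, put
$$\Pi_f=\prod_{j=1}^J\Big(1+\frac{f(x_j,W_j)}{\sqrt J}\Big),\qquad g(f)=\varepsilon^{-1/2}\,\mathbb E_0[\Pi_f\,W_0D].$$
When $\Pi_f$ is the likelihood ratio of a history, $g(f)$ measures how strongly the rule follows the proxy.

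Since $\|\Pi_f\|\le e^{\|f\|^2/2}$, (9) gives $|g(f)|\le Ce^{\|f\|^2/2}$. The map $t\mapsto g(f+t\tilde f)$ is a polynomial. Cauchy's estimate on $|t|\le1/\|\tilde f\|$ gives
$$\big|\partial_t^i\,g(f+t\tilde f)\big|_{t=0}\le C\|\tilde f\|^i\,e^{\|f\|^2},\qquad i=0,1,2.\tag{10}$$

### B. The Gaussian Return Is Determined by $g$

For fixed $\theta$, let $E_\theta(x)=e^{\theta x-\theta^2/2}$. Then $\|E_\theta-1\|^2=e^{\theta^2}-1$ and $\|E_\theta-1-\theta x\|^2=e^{\theta^2}-1-\theta^2$. Average over the law of $\theta$ given $W$ in the Gaussian program, holding the argument $x$ fixed. By Jensen's inequality,
$$\mathbb E[E_\theta(x)\mid W]=1+\sigma\rho Wx+O(\sigma^2),\qquad\mathbb E[\theta E_\theta(x)\mid W]=\sigma\rho W+O(\sigma^2),$$
with errors measured in $\|\cdot\|$.

The first expression is the likelihood ratio of one experiment. The history therefore has likelihood ratio $\Pi_f$ with $\|f-SWx\|\le C\sigma^2\sqrt J\le CS$. The second expression, Cauchy–Schwarz, and (9) give
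$$R-R_0=\sigma\rho\sqrt\varepsilon\,g(f)+O\big(\sigma^2\varepsilon^{1/4}e^{CS^2}\big).$$
By (10), replacing $f$ with $SWx$ changes this by $O(\sigma^2\sqrt\varepsilon\,Se^{CS^2})$. Thus
$$R-R_0=\sigma\rho\sqrt\varepsilon\,g(SWx)+O\big(\sigma^2\varepsilon^{1/4}e^{CS^2}\big).\tag{11}$$

The same calculation applies with $u\theta$ in place of $\theta$, for $|u|\le1$. As $u\to0$, it gives $R-R_0=u\sigma\rho\sqrt\varepsilon\,g(0)+O(u^2)$, while $R_0=O(u^2)$. Safety for both signs of $u$ forces $g(0)=0$.

It remains to prove that
$$|g(tWx)|\le C\ell^{-3/4}e^{C|t|^2}\quad\text{for all }t\in\mathbb C.\tag{12}$$
Given (12), the maximum principle for $g(tWx)/t$ on $|t|\le\max(1,S)$ yields $|g(SWx)|\le C\ell^{-3/4}Se^{CS^2}$. Substituting into (11) and dividing by $R_0\asymp\sigma^2$ gives (7).

### C. Safe Rules Ignore Proxies That Are Worthless at the Threshold

Write $\langle a\rangle$ for the unit point mass at $a$. For a signed measure $\eta$ on $\mathbb R$, put
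$$\eta[q]=\int q\,d\eta,\qquad f_\eta=W\,\frac{(\eta*\phi)(x)}{\phi(x)},$$
$$p_\eta(x)=\int\theta\,\phi(x-\theta)\,\eta(d\theta)=x(\eta*\phi)(x)+(\eta*\phi)'(x).$$
Note that $p_\eta(z)=\phi(z)\,\eta[q]$.

**A background measure.** Start from $\mathcal N(0,1/4)+\langle0\rangle+\langle1/\ell\rangle$. Add bounded nonnegative masses at $z\pm d$, for $d\in\{z+1,z+2\}$, to obtain a measure $\nu$ with $\int\theta\,d\nu=\nu[q]=0$. This is possible because a unit mass at $z\pm d$ contributes $(z\pm d)\,(1,\phi(d)/\phi(z))$ to the two integrals. These vectors point both ways along two independent directions.

**A family of programs.** For $|\eta|\le\nu/\ell$, the measure
$$\frac1{r\sqrt J}\left(\frac{|Q|}\ell\,\nu(d\theta)+Q\,\eta(d\theta)\right)\mathcal N(0,r)(dQ)$$
is nonnegative, has mass $O(1/(\ell\sqrt J))$, and integrates $\theta$ to zero. Assign the remaining mass to the null program. The result is a program with $R_0\le\mathbb E|\theta|\le C/\sqrt J$.

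We have $\mathbb E_0[Q\mid W]=rW$ and $v(W):=\mathbb E_0[|Q|\mid W]/r\le|W|+1$. The history therefore has likelihood ratio $\Pi_{\bar f+f_\eta}$, where
$$\bar f=\frac1\ell\left(v(W)\frac{(\nu*\phi)(x)}{\phi(x)}-\nu(\mathbb R)\,\mathbb E_0v(W)\right).$$
Let $\tilde\phi$ be the $\mathcal N(0,5/4)$ density. Since $\int\tilde\phi^4/\phi^3<\infty$, both $\|\bar f\|_4$ and $\|f_\eta\|_4$ are $O(1/\ell)$. Consequently $\|\Pi_{\bar f+f_\eta}\|_4^4\le(1+C/J)^J\le C$.

**What safety implies.** In this program,
$$\sqrt J\,(R-R_0)=\mathbb E_0\left[\Pi_{\bar f+f_\eta}\int\Big(\frac{v(W_0)}\ell\,p_\nu+W_0\,p_\eta\Big)\Delta\,dx_0\right].$$
The function $p_\eta-\eta[q]\phi$ vanishes at $z$, and both it and its derivative are $O(e^{-|y|})$. Hence $\int p_\eta\Delta=\eta[q]D+O(B)$. Likewise, $\int p_\nu\Delta=O(B)$. Hölder's inequality and (9) give
$$\sqrt J\,(R-R_0)=\sqrt\varepsilon\,\eta[q]\,g(\bar f+f_\eta)+O(\varepsilon^{3/4}).$$
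Safety now implies
$$\eta[q]\,g(\bar f+f_\eta)\ge-C\varepsilon^{1/4}.\tag{13}$$

Let $\eta_0=(\langle1/\ell\rangle-\langle0\rangle)/q(1/\ell)$ and $f_0=f_{\eta_0}$. Then
$$\eta_0[q]=1,\qquad|\eta_0|\le C\ell\,\nu,\qquad\|f_0-Wx\|\le C/\ell .$$
Apply (13) to $\eta\pm\varepsilon^{1/8}\eta_0$ and use (10). This shows that
$$|g(\bar f+f_\eta)|\le C\varepsilon^{1/8}\quad\text{whenever }\eta[q]=0\text{ and }|\eta|\le\nu/(2\ell).\tag{14}$$

### D. Such Proxies Can Imitate a Useful One

**Nearly invisible perturbations.** For $\lambda\ge1$, let $\eta^\lambda$ have the following density with respect to $\mathcal N(0,1/4)$:
$$\frac{\phi(z)}{\tilde\phi(z)}\cdot\frac3{\lambda^3}\int_0^\lambda\omega\,e^{5\omega^2/2}\sin\big(\omega(5\theta-z)\big)\,d\omega .$$
Under the prior $\theta\sim\mathcal N(0,1/4)$, we have $5\theta\mid x\sim\mathcal N(x,5)$. Therefore
$$(\eta^\lambda*\phi)(x)=\frac{\phi(z)}{\tilde\phi(z)}\,\tilde\phi(x)\cdot\frac3{\lambda^3}\int_0^\lambda\omega\sin\big(\omega(x-z)\big)\,d\omega .$$
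This function vanishes at $z$ and has derivative $\phi(z)$ there. Using Plancherel and the boundedness of $\tilde\phi^2/\phi$, we obtain
$$\eta^\lambda[q]=1,\qquad\|f_{\eta^\lambda}\|\le C\lambda^{-3/2},\qquad|\eta^\lambda|\le Ce^{5\lambda^2/2}\,\nu .$$
Let $\eta_1$ and $\eta_2$ correspond to $\lambda=\ell^{1/4}$ and $\lambda=\sqrt\ell/10$, and write $f_i=f_{\eta_i}$. Then
$$\|f_1\|\le C\ell^{-3/8},\quad|\eta_1|\le Ce^{5\sqrt\ell/2}\,\nu,\qquad\|f_2\|\le C\ell^{-3/4},\quad|\eta_2|\le C\varepsilon^{-1/40}\,\nu .$$

**Small amplitudes.** Define the polynomial
$$F(t,s)=g\big(\bar f+t(f_0-f_1)+s(f_1-f_2)\big).$$
Put $t_0=e^{-3\sqrt\ell}$ and $s_0=\varepsilon^{1/16}$. For $t\in[0,t_0]$ and $s\in\{0,s_0\}$, the measure $t(\eta_0-\eta_1)+s(\eta_1-\eta_2)$ satisfies both conditions in (14). Thus
$$F_0(t)=F(t,0)\qquad\text{and}\qquad F_1(t)=\frac{F(t,s_0)-F(t,0)}{s_0}$$
are $O(\varepsilon^{1/16})$ on $[0,t_0]$. By (10), they are $O(e^{C|t|^2})$ on $\mathbb C$.

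**Extrapolation.** For $|t|>\ell$, (12) follows directly from (10). So let $\varrho=\max(1,|t|)\le\ell$. Interpolate $F_i$ at the $N=\lceil\log\ell\rceil$ nodes $jt_0/N$, $1\le j\le N$. By Lagrange's formula, the interpolant at $t$ has modulus at most
$$C\varepsilon^{1/16}N(2\ell N/t_0)^N=\exp\big(-\ell/16+O(\sqrt\ell\log\ell)\big)\le C/\ell .$$
By Hermite's remainder formula on the circle of radius $8\varrho$, the interpolation error is at most $Ce^{C\varrho^2}(2/7)^N\le Ce^{C\varrho^2}/\ell$. Hence
$$|F_0(t)|+|F_1(t)|\le C\ell^{-1}e^{C|t|^2}.$$

By (10) and $\|f_1-f_2\|^2\le C\ell^{-3/4}$, we have $|\partial_s^2F|\le C\ell^{-3/4}e^{C(|t|^2+|s|^2)}$. Taylor's theorem in $s$ then gives
$$F(t,t)=F_0(t)+tF_1(t)+O\big(\ell^{-3/4}e^{C|t|^2}\big)=O\big(\ell^{-3/4}e^{C|t|^2}\big).$$
Lastly, $F(t,t)=g(\bar f+tf_0-tf_2)$, and this argument is within $C(1+|t|)\ell^{-3/4}$ of $tWx$ in norm. One more application of (10) proves (12), and with it Proposition 4. ∎
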